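# Neural Collapse Beyond the Euclidean Norm: Block Designs and One-Hot Neurons in the $\ell_q$ Layer-Peeled Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Layer-Peeled Model of Fang, He, Long, and Su treats the last-layer features of a network as free variables under an $\ell_2$ constraint. Those authors support this choice with a proposition asserting that no other $\ell_q$ constraint produces neural collapse. We ask what the minimizers of the $\ell_q$ model actually are. The proposition turns out to be false for every $q>2$. If class means are centered, as in the original definition of neural collapse, exact collapse occurs for every $q>0$. For $q>2$, the optimal neurons are the blocks of a combinatorial design whenever the width allows one, and in wide models exact collapse is periodic in the width. For $q<2$ and many classes, collapse appears at a sharp budget threshold, above which each class has one neuron of its own. For nonnegative features and $1\le q<2$, we describe the minimizers at all budgets and find Minority Collapse on perfectly balanced data.

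**Significance.** A surrogate model of deep learning is often judged by whether it reproduces neural collapse. This paper shows that models with very different neurons pass that test exactly. It determines those neurons and identifies measurements that can tell the models apart.

## 1. Introduction

Well-trained classifiers arrange their last-layer class means at the vertices of a regular simplex, a pattern called neural collapse [1]. A standard explanation discards the lower layers and regards the features as decision variables of limited size. It therefore depends on how size is measured. Weight decay makes the Euclidean norm natural for the classifier, but no comparable argument applies to the features.

Fang, He, Long, and Su [2] acknowledge this by calling their $\ell_2$ feature constraint an ansatz. To test it, they consider, for $K\ge3$ classes of $n$ examples each and $q>0$, the program

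$$
\begin{aligned}
\min_{W,H}\quad&\frac1{Kn}\sum_{k=1}^K\sum_{i=1}^n\mathcal L_k(Wh_{k,i})\\
\text{s.t.}\quad&\frac1K\sum_{k=1}^K\|w_k\|^2\le E_W,\qquad \frac1{Kn}\sum_{k=1}^K\sum_{i=1}^n\|h_{k,i}\|_q^q\le E_H .
\end{aligned}\tag{1}
$$

Here $h_{k,i}\in\mathbb R^p$ are the features, $W=[w_1,\dots,w_K]^\top$ is the classifier, and $\mathcal L_k(z)=\log\sum_l e^{z(l)-z(k)}$ is the cross-entropy loss. Unmarked norms are Euclidean or Frobenius. We call the $p$ feature coordinates *neurons* and $\beta=E_W^{1/2}E_H^{1/q}$ the *budget*. Program (1) is the *signed model*. Adding the constraint $h_{k,i}\ge0$ gives the *ReLU model*.

Proposition 2 of [2] states that no minimizer of (1) exhibits neural collapse if $q\ne2$ and $p\ge K$. It does not say what the minimizers are. This question matters because (1), unlike the Euclidean model, is not rotation invariant, and so it can predict what individual neurons compute.

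### 1.1 Three Findings

**Large exponents.** When $q>2$, the constraint favors spreading activity over all neurons.

> **Finding 1.** For $q>2$ and large width $p$, the minimizers collapse exactly if and only if a certain block design with $p$ blocks exists. Each neuron then encodes one block.

For example, the signed model with ten classes collapses whenever $p$ is a multiple of 18, and at no other large width. At the other widths the minimizers are within $O(1/p)$ of collapse.

**Small exponents.** When $q<2$, the constraint favors sparsity.

> **Finding 2.** For $q<2$ and large $K$, collapse in the signed model has a sharp threshold at $\beta=\log K+\log\frac{2-q}{2q}$. Above it, each class has one neuron and the other $p-K$ neurons vanish.

At small budgets the model prefers to give up on some classes.

> **Finding 3.** In the ReLU model with $1\le q<2$ and a small budget, only some of the classes receive nonzero features. The classifiers of all other classes coincide, although the data are balanced.

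### 1.2 Related Work

We use the definition of Papyan, Han, and Donoho [1], in which the class means are centered. A *simplex equiangular tight frame* (ETF) consists of unit vectors $\mu_1,\dots,\mu_K$ with pairwise inner products $-1/(K-1)$.

**Definition 1.** A pair $(W,H)$ is *collapsed* if $h_{k,i}=h_k$ for all $k,i$ and, with $\bar h=\frac1K\sum_kh_k$,

$$w_k=C\mu_k,\qquad h_k-\bar h=C'\mu_k,\qquad W\bar h=0$$

for a simplex ETF and constants $C,C'>0$. It is *strictly collapsed* if also $\bar h=0$.

These are properties (NC1)–(NC4) of [1] for a classifier without bias. The condition $W\bar h=0$ gives the nearest-class-mean rule. Proposition 2 of [2] is formally a statement about strict collapse.

Collapse under Euclidean constraints or penalties is established in [2–5]. With nonnegative features, the uncentered class means are orthogonal [6, 7]. Later work treats imbalance [7–9], widths below $K-1$ [10, 11], and the low-rank bias of depth [12]. All of these measure features in $\ell_2$.

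Two earlier results are closest to ours. The appendix of [2] treats (1) for $K=2$, finding sign vectors when $q>2$ and one-sparse vectors when $1<q<2$. E and Wojtowytsch [3] obtain a simplex under $\ell_q$ constraints on the *logits*, and remark that the feature geometry seems to require the Euclidean norm. We know of no earlier solution of (1) with $K\ge3$ and $q\ne2$.

The link between Hadamard matrices and simplices inscribed in cubes is classical [13]. Binary class codes have long been imposed by hand [14], whereas here they arise as minimizers. Part of Lemma 2 maximizes a ratio of norms over zero-sum vectors. The opposite extremum was conjectured by Holevo and Utkin [15] and determined by Zhang [16].

## 2. A Counterexample

Let $q>2$, $K=4$, and $p=6$. Write each of

$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1)$$

twice to obtain four vectors in $\mathbb R^6$. Use these as both features and classifiers, scaled to saturate the constraints.

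By the power mean inequality, every feasible point of (1) satisfies $\frac1{Kn}\sum\|h_{k,i}\|^2\le p^{1-2/q}E_H^{2/q}$. Our features attain this bound and form a scaled simplex ETF. By Theorem 1 of [2], they minimize the loss even over this larger Euclidean ball. Hence (1) has a strictly collapsed minimizer, contrary to Proposition 2 of [2].

The proof of that proposition computes the $\ell_q$ norm of a rotated frame as though the rotation were the identity, so it examines only one orientation of the simplex. The Euclidean results of [2] are unaffected.

Throughout, we write

$$\kappa=\frac K{K-1},\qquad P=I_K-\frac1K\mathbf 1\mathbf 1^\top,\qquad \varphi(x)=\log\big(1+(K-1)e^{-x}\big).$$

The *margins* of a class-$k$ feature $h$ are the numbers $(w_k-w_l)\cdot h$ for $l\ne k$. If they all equal $x$, its loss is $\varphi(x)$. All remaining proofs are in the Appendix.

**Lemma 1.** *In either model, every minimizer saturates both constraints and has $\sum_kw_k=0$. If $q>1$, then $h_{k,i}$ does not depend on $i$.*

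When the features are constant on classes, we identify $H$ with $[h_1,\dots,h_K]\in\mathbb R^{p\times K}$. Its rows are the responses of the neurons.

## 3. The $\ell_q$ Model for $q>2$: Block Designs

### 3.1 Global Minimizers

The table defines integers $v,s$ and a *pattern* $u_S\in\mathbb R^K$ for each $s$-element set $S\subset[v]$.

| Model | $v$ | $s$ | $u_S$ |
|---|---|---|---|
| Signed, $K$ even | $K-1$ | $K/2-1$ | $\mathbf 1_{S\cup\{K\}}-\frac12\mathbf 1$ |
| Signed, $K$ odd | $K$ | $(K-1)/2$ | $\mathbf 1_S-b\mathbf 1$, where $\frac b{1-b}=(\frac s{s+1})^{1/(q-1)}$ |
| ReLU | $K$ | integer maximizer of $s^{1-2/q}(K-s)$ | $\mathbf 1_S$ |

In the ReLU model, $s$ is within one of $K\frac{q-2}{2q-2}$. We assume that it is unique, which excludes finitely many $q$ for each $K$.

A *design* is a list $S_1,\dots,S_p$ of $s$-element subsets of $[v]$, called blocks, such that all points lie in equally many blocks and all pairs of points lie in equally many blocks. Blocks may repeat. We call $p$ *admissible* if a design with $p$ blocks exists.

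A *design code* is a pair $(W,H)$ in which row $j$ of $H$ is $\pm t\,u_{S_j}$ for some design, and $W=t'(HP)^\top$. The constants $t,t'>0$ saturate the constraints. In the ReLU model all signs are positive.

**Theorem 1.** *Let $q>2$, and consider either model.*

*(a) If $p$ is admissible, then for every budget the minimizers are exactly the design codes. They are collapsed, and strictly so in the signed model with even $K$.*

*(b) There are $p_0,\beta_0>0$, depending only on $K$ and $q$, with the following property. If $p$ is not admissible, and $p\ge p_0$ or $\beta\le\beta_0$, then no minimizer is collapsed.*

*(c) Fix $K,q,E_W,E_H$. As $p\to\infty$, all minimizers satisfy*

$$\left\|\frac{WW^\top}{\|W\|^2}-\frac P{K-1}\right\|+\left\|\frac{W^\top}{\|W\|}-\frac{HP}{\|HP\|}\right\|=O(1/p).$$

Each neuron uses its share of the budget best by splitting the classes into two groups of prescribed sizes. The loss, in turn, asks that all pairs of classes be separated equally. A design meets both demands at once.

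### 3.2 Dependence on the Width

By (a) and (b), collapse occurs at every budget if and only if $p$ is admissible. Design theory then gives the following.

**Corollary 1.** *Let $q>2$.*

*(i) Let $\tau$ be the least positive integer for which $\tau s/v$ and $\tau s(s-1)/(v(v-1))$ are integers. For all sufficiently large $p$, uniformly in the budget, every minimizer is collapsed if $\tau$ divides $p$, and none is collapsed otherwise. In the signed model, $\tau=v$ if $v\equiv3\pmod4$ and $\tau=2v$ otherwise.*

*(ii) Let $4\mid K$ and $p=K-1$. The signed model collapses at every budget if and only if a Hadamard matrix of order $K$ exists.*

*(iii) Let $d\ge2$, $p=K=d^2+d+1$, and $q=2d^2/(d^2-d-1)$. The ReLU model collapses at every budget if and only if a projective plane of order $d$ exists.*

## 4. The $\ell_q$ Model for $q<2$: One Neuron per Class

In this section $r=2q/(q+2)$, so that $1/r=1/2+1/q$ and $r<1$. Giving a class margin $x$ costs an amount proportional to $x^r$. This cost is concave, so treating all classes equally need not be optimal.

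### 4.1 A Sharp Threshold

**Theorem 2.** *Fix $0<q<2$ and $\varepsilon>0$, and put $\theta_K=\log K+\log\frac{2-q}{2q}$. There is $K_0(q,\varepsilon)$ such that the following hold in the signed model for all $K\ge K_0$, $p\ge K$, and $n\ge1$.*

*(a) If $\beta\ge\theta_K+\varepsilon$, the minimizer is unique up to permutations and sign changes of the neurons. It is the collapsed pair*

$$h_{k,i}=t\,(e_k-b\mathbf 1_{[K]}),\qquad w_k=t'\,\big(e_k-\tfrac1K\mathbf 1_{[K]}\big).\tag{2}$$

*Here $t,t'>0$ saturate the constraints, $b=0$ for $q\le1$, and $b=\big(1+(K-1)^{1/(q-1)}\big)^{-1}$ for $q>1$.*

*(b) If $\beta\le\theta_K-\varepsilon$, no minimizer is collapsed.*

Formula (2) is exact at finite $K$, including for $q<1$, where the feasible set is nonconvex. At the threshold, the probability that (2) assigns to the correct label tends to $(2-q)/(2+q)$.

The main difficulty is that two classes can share one neuron with opposite signs. Sharing keeps the features sparse and improves the average margin, so the usual Jensen argument cannot exclude it. The proof shows that the cost of the resulting unequal margins exceeds this gain.

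### 4.2 Minority Collapse Without Minorities

Nonnegative features allow an answer for every $K$. Let $\Gamma(x)=\log K-\varphi(x)$, let $x_*$ be the unique maximizer of $\Gamma(x)/x^r$ over $x>0$, and put

$$K_*=K\big(\sqrt\kappa\,\beta/x_*\big)^r .$$

**Theorem 3.** *Consider the ReLU model with $1\le q<2$ and $p\ge K$. After a permutation of the neurons, every minimizer has $h_{k,i}=t_ke_k$ with $t_k\ge0$.*

*(a) If $K_*\ge K$, all $t_k$ are equal and the minimizer is collapsed.*

*(b) If $K_*<K$, the number of classes with $t_k>0$ is $\lfloor K_*\rfloor$ or $\lceil K_*\rceil$. All other classes have the same classifier.*

Thus at least two classifiers coincide once $K_*\le K-2$. This is the degeneracy named Minority Collapse in [2], where it is caused by unequal class sizes. Here the classes are interchangeable and the minimizer breaks the symmetry.

## 5. How Can the Exponent Be Identified?

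The formal statement of Proposition 2 of [2] remains true for $q<2$, with a different proof.

**Proposition 1.** *If $0<q<2$ and $K\ge3$, no minimizer of (1) is strictly collapsed.*

This gives little support to the Euclidean ansatz. The pair (2) fails to be strictly collapsed only because of its global mean, which the measurements in [1] subtract. For $q>2$, even $K$, and admissible $p$, the signed minimizers are also minimizers of a Euclidean model. No rotation-invariant statistic can separate those two models.

The exponent is visible in individual neurons. Design codes use all $p$ neurons, whereas (2) uses only $K$. In a ReLU design code, each neuron fires on a fraction $s/K\approx\frac{q-2}{2q-2}$ of the classes. The uncentered class means then have cosine $(s-1)/(K-1)$, whereas in Theorem 3(a) they are orthogonal. The weight histograms that [2] reports for two classes are a test of this neuron-level kind.

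## 6. Discussion

Neural collapse does not single out the Euclidean norm. In suitable regimes, every exponent produces the simplex, and the exponent determines how the simplex is placed relative to the neurons.

Some cases remain open. For fixed $K$ and $q$, Theorem 1(b) leaves finitely many nonadmissible widths undecided at budgets above $\beta_0$. Theorem 2 requires large $K$, gives no numerical value of $K_0$, and does not describe the signed minimizers below the threshold. Our results concern global minimizers of a surrogate, and we have not run experiments. Sign patterns carry much of the class information in trained networks [17], so it would be useful to measure the statistics of Section 5 late in training.

## Appendix

### A. Preliminaries

As in [2], we start from Jensen's inequality. If $\sum_lw_l=0$, the margins of a class-$k$ feature $h$ have mean $\kappa\,w_k\cdot h$. Hence

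$$\mathcal L_k(Wh)\ge\varphi(\kappa\,w_k\cdot h),\tag{3}$$

with equality exactly when all the margins are equal. The function $\varphi$ is strictly convex and decreasing. We write

$$\pi(x)=-\varphi'(x)=\frac{K-1}{K-1+e^x}.$$

**Proof of Lemma 1.** Minimizers exist by compactness. The minimum is below $\log K$: take $w_1$ and all $h_{1,i}$ to be small positive multiples of $e_1$, and everything else zero.

At a minimizer, some coordinate $w_l(j)$ therefore varies with $l$. Choose $k$ maximizing it. Increasing $h_{k,1}(j)$ strictly lowers the loss, so the feature constraint is saturated. If the classifier constraint were slack, then $(tW,H/t)$ with $t$ slightly above $1$ would be a minimizer with a slack feature constraint. Hence both constraints are saturated.

Replacing $W$ by $PW$ preserves the loss and reduces the norm unless $\sum_kw_k=0$. For $q>1$, averaging within classes does not increase the loss, and it reduces the feature cost unless the features were already constant on classes. Either reduction would contradict saturation. ∎

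### B. The Case $q>2$

Let $\gamma$ be the maximum of $\|Pu\|/\|u\|_q$ over nonzero $u\in\mathbb R^K$, with $u\ge0$ in the ReLU model. Lemma 2, at the end of this section, shows that the maximizers are the multiples of the patterns.

#### B.1 Proof of Theorem 1

**Part (a).** By Lemma 1, it suffices to consider $H\in\mathbb R^{p\times K}$ and $W=PW$, with both constraints saturated. Let $u_1,\dots,u_p$ be the rows of $H$. The mean $\bar x$ of all the margins satisfies

$$
\bar x=\frac{\operatorname{tr}(WHP)}{K-1}\le\frac{\|W\|\,\|HP\|}{K-1}
\le\frac{\gamma\|W\|}{K-1}\Big(\sum_j\|u_j\|_q^2\Big)^{1/2}
\le\frac{\gamma\,p^{\frac12-\frac1q}K^{\frac12+\frac1q}\beta}{K-1}=:m^*.\tag{4}
$$

By (3) and convexity, the loss is at least $\varphi(m^*)$.

Equality in (4) means that $W$ is a positive multiple of $(HP)^\top$ and that $u_j=\pm t\,u_{S_j}$ for a common $t$. The loss then equals $\varphi(m^*)$ exactly when all margins are equal. Since the columns of $WH$ sum to zero, this means $WH=m^*P$, or equivalently

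$$\sum_jPu_{S_j}u_{S_j}^\top\ \text{ is a multiple of }P.\tag{5}$$

We check that (5) is the design condition.

In the ReLU and odd signed cases, all patterns have the same nonzero coordinate sum; in the odd case this holds because $b>s/K$. Applying (5) to $\mathbf 1$ gives $\sum_jP\mathbf 1_{S_j}=0$, so all points lie in equally many blocks. Given this, $\mathbf 1$ is an eigenvector of $A=\sum_j\mathbf 1_{S_j}\mathbf 1_{S_j}^\top$, and the matrix in (5) equals $PAP$. It is a multiple of $P$ exactly when $A$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$. This is the condition on pairs.

In the even signed case, the matrix in (5) is symmetric, with constant diagonal and zero row sums. Thus (5) says that all pairs of classes agree in sign equally often. Let $R_k$ count the blocks containing $k$, and let $R_{kl}$ count those containing both $k$ and $l$. The agreement counts are $R_k$ for the pair $\{k,K\}$ and $p-R_k-R_l+2R_{kl}$ for $k,l<K$. Hence (5) implies the design condition. Conversely, for a design, the off-diagonal entries take one value in the last row and column and one value elsewhere. The zero row sums force these values to agree.

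So $\varphi(m^*)$ is attained exactly by the design codes. For such a code, $WW^\top=t'WHP$ is a positive multiple of $P$, and $W\bar h=m^*P\mathbf 1/K=0$. It is therefore collapsed. In the even signed case the patterns sum to zero, so $\bar h=0$.

**A competitor at every large width.** Let $T=\binom vs$ and $p\ge T$. Assign to each $s$-set $S$ a number $n_S\in\{\lfloor p/T\rfloor,\lceil p/T\rceil\}$, with $\sum_Sn_S=p$. Give $H$ exactly $n_S$ rows equal to $t\,n_S^{-1/2}u_S$. Then $H^\top H=t^2\sum_Su_Su_S^\top$.

The list of all $s$-sets is a design. Taking $W=t'(HP)^\top$ and saturating both constraints therefore gives $WH=m'P$, where

$$\frac{m'}{m^*}=\Big(\frac1T\sum_S\big(Tn_S/p\big)^{1-q/2}\Big)^{-1/q}\ge1-\frac{C_1}{p^2}.$$

Here $C_1$ depends only on $K$ and $q$. The error is quadratic because the numbers $Tn_S/p=1+O(1/p)$ have mean $1$. Every minimizer has loss at most $\varphi(m')$, and hence

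$$\bar x\ge m'\ge m^*(1-C_1p^{-2}).\tag{6}$$

**Part (b).** Suppose that a minimizer is collapsed. Then $WH=\bar xP$, and the gradient of the loss in $H$ is a negative multiple of $W^\top$. The feasible set of $H$ is convex, so $H$ maximizes $\operatorname{tr}(WH)$ over it.

By equality in Hölder's inequality, $|h_k(j)|^{q-2}h_k(j)$ is a fixed positive multiple of $w_k(j)$ on the support of $H$. Also $w_k(j)$ is a fixed positive multiple of $(Pu_j)(k)$. After one common rescaling, the rows $z_1,\dots,z_p$ of $H$ therefore satisfy

$$|z(k)|^{q-2}z(k)=(Pz)(k)\quad\text{whenever }z(k)\ne0.\tag{7}$$

For a solution of (7), put $\omega(z)=\|z\|_q^q=\|Pz\|^2$. The definition of $\gamma$ gives $\omega(z)\le\omega^*:=\gamma^{2q/(q-2)}$.

We claim that $\omega$ takes finitely many values. A solution of (7) is a critical point of

$$\Psi(z)=\tfrac12\|Pz\|^2-\tfrac1q\|z\|_q^q\tag{8}$$

on the set of vectors with its sign pattern, and the critical value is $(\frac12-\frac1q)\omega(z)$. There are $3^K$ sign patterns and $\Psi$ is smooth on each, so these critical values form a null set by Sard's theorem. They also form a set definable in the real exponential field. By Wilkie's theorem [18], every such subset of $\mathbb R$ is a finite union of points and intervals. The claim follows.

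Consequently there is $\delta(K,q)\in(0,1)$ such that each $\omega(z_j)$ either equals $\omega^*$ or is at most $(1-\delta)\omega^*$. The first inequality in (4) is an equality for a collapsed pair, so

$$\frac{\bar x}{m^*}=\Big(\frac1{p\,\omega^*}\sum_j\omega(z_j)\Big)^{\frac12-\frac1q}.$$

If $\bar x=m^*$, the loss is $\varphi(m^*)$ and $p$ is admissible. For nonadmissible $p$ we therefore have

$$\bar x\le m^*(1-\delta'/p),\qquad \delta'=(\tfrac12-\tfrac1q)\delta.\tag{9}$$

This contradicts (6) once $p\ge p_0(K,q)$.

For each of the finitely many $p<p_0$, take all rows of $H$ equal to the same multiple of one pattern. Let $W=t'(HP)^\top$, and saturate the constraints. This pair has mean margin $m^*$, so its loss is $\log K-m^*/\kappa+O(\beta^2)$ as $\beta\to0$. By convexity of $\varphi$ and (9), the collapsed minimizer has loss at least $\log K-(1-\delta'/p)m^*/\kappa$. Since $m^*$ is proportional to $\beta$, this is a contradiction for small $\beta$.

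**Part (c).** Constants here may depend on $K,q,E_W,E_H$. Note that $m^*$ has order $p^{1/2-1/q}$. By (4) and (6), the cosine between $W^\top$ and $HP$ is $1-O(p^{-2})$, which bounds the second term in (c). The same inequalities give $\|W\|\|HP\|=(K-1)m'(1+O(p^{-2}))$.

Let $x_{kl}$ be the margins. From $\log(1+e^{-x_{kl}})\le K\varphi(m')$ we get $x_{kl}\ge m'-O(1)$. Their mean is at most $m^*=m'+o(1)$, so all $x_{kl}=m'+O(1)$.

The Hessian of $x\mapsto\log(1+\sum_le^{-x_l})$ is

$$\operatorname{diag}(a)-aa^\top\succeq\Big(1-\sum_la_l\Big)\operatorname{diag}(a),\qquad a_l=\frac{e^{-x_l}}{1+\sum_{l'}e^{-x_{l'}}}.$$

In the region just found, it is at least a constant times $\pi(m')I$. Expanding the loss around the point where all margins equal $m'$ gives, for some constant $C_2>0$,

$$0\ge\text{loss}-\varphi(m')\ge\pi(m')\Big(-(\bar x-m')+C_2\sum_{k\ne l}(x_{kl}-m')^2\Big).$$

Since $\bar x-m'=O(m'/p^2)$, we obtain $\|WH-m'P\|=O(\sqrt{m'}/p)$. Hence

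$$\frac{WW^\top}{\|W\|^2}=\frac{WHP}{\|W\|\|HP\|}+O(1/p)=\frac P{K-1}+O(1/p).\qquad∎$$

#### B.2 Proof of Corollary 1

Counting incidences shows that an admissible $p$ is a multiple of $\tau$. For fixed $v>s\ge2$, Wilson [19] proved that these divisibility conditions suffice for all large $p$ when blocks may repeat. The case $s=1$ is immediate. For $v=2s+1$, the conditions say that $v\mid p$ and that $(p/v)(s-1)$ is even. With Theorem 1, this proves (i).

In (ii), the required design is a $2$-$(K-1,K/2-1,K/4-1)$ design, which exists exactly when a Hadamard matrix of order $K$ does [20]. In (iii), $K\frac{q-2}{2q-2}=d+1$, so $s=d+1$. The required design is then a $2$-$(d^2+d+1,d+1,1)$ design, which is a projective plane. ∎

For the example $K=10$, a $2$-$(9,4,3)$ design has 18 blocks [20]. Repeating it makes every multiple of 18 admissible.

#### B.3 The Optimal Neuron

**Lemma 2.** *For $q>2$, the maximizers of $\|Pu\|/\|u\|_q$ are exactly the nonzero multiples of the patterns, with positive multiples in the ReLU model.*

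**Proof.** *Signed, $K$ even.* We have $\|Pu\|\le\|u\|\le K^{1/2-1/q}\|u\|_q$. Equality holds exactly for zero-sum vectors whose entries have constant absolute value.

*Signed, $K=2s+1$.* Put $a=q/(q-1)\in(1,2)$ and $y=Pu\neq0$. Then $\|y\|^2=y\cdot u\le\|y\|_a\|u\|_q$, with equality exactly when $u$ is a positive multiple of $|y|^{a-1}\operatorname{sgn}y$.

Let $y^S$ equal $s+1$ on $S$ and $-s$ elsewhere. The pattern $u_S$ is proportional to $|y^S|^{a-1}\operatorname{sgn}y^S$, and $Pu_S=y^S/K$. It therefore suffices to show that the multiples of the $y^S$ are exactly the zero-sum maximizers of $\|y\|_a/\|y\|$.

Define $\Phi(t)=|t|^a-At^2+Bt$, where

$$A=\frac{a\,[(s+1)^{a-1}+s^{a-1}]}{2K},\qquad B=\frac{a\,[(s+1)s^{a-1}-s(s+1)^{a-1}]}K>0.$$

Then $\Phi'(s+1)=\Phi'(-s)=0$. On $[0,\infty)$, the derivative $\Phi'$ is strictly concave and starts positive. Also $\Phi(t)>\Phi(-t)$ for $t>0$. Hence $s+1$ is the unique maximizer of $\Phi$ on $\mathbb R$.

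Next, $\Phi(-s)=As^2-(a-1)s^a$ has the sign of

$$a(1+x^{a-1})-2(a-1)(1+x),\qquad x=1+1/s\in(1,2].$$

This expression is convex in $a$. It vanishes at $a=2$, where its slope is $2x\log x-1-x<0$. Thus $\Phi(-s)>0=\Phi(0)$. On $[0,\infty)$, the derivative of $t\mapsto\Phi(-t)$ is strictly concave and starts negative. So $s$ is its second zero, and $-s$ is the unique maximizer of $\Phi$ on $(-\infty,0]$.

Now let $y$ have zero sum and $\|y\|=\|y^S\|$. After a sign change, at least $s+1$ of its entries are nonpositive. Therefore

$$\|y\|_a^a-A\|y\|^2=\sum_k\Phi(y(k))\le s\,\Phi(s+1)+(s+1)\Phi(-s),$$

with equality exactly for the vectors $y^S$.

*ReLU.* Optimizing over the scale shows that a multiple of any maximizer $u$ maximizes (8) over $z\ge0$. Its positive entries solve $t-t^{q-1}=\frac1K\sum_kz(k)$, so they take at most two values. If there are two, the smaller has $1-(q-1)t^{q-2}>0$. It cannot occur at two indices $k,l$, since $\Psi$ would then have positive second derivative along $e_k-e_l$.

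Hence $u$ is proportional to a vector with $\nu\ge1$ ones, at most one entry $t\in(0,1)$, and zeros elsewhere. Suppose that such an entry occurs. The squared ratio is $\big(\nu+t^2-(\nu+t)^2/K\big)/(\nu+t^q)^{2/q}$, and its derivative in $t$ has the sign of

$$\chi(t)=-\nu+(K-1)t-(K-\nu)t^{q-1}+t^q.$$

Thus $\chi(t)=0$. Direct expansion gives $\chi(1)=0$ and

$$\chi(t)+t^q\chi(1/t)=-(\nu-1)(1-t)(1-t^{q-1})\le0.$$

It follows that $\chi$ has a third zero in $[1/t,\infty)$. By Rolle's theorem, a sum of four distinct powers has at most three positive zeros, counted with multiplicity. So $t$ is the first zero and is simple. Since $\chi(0)<0$, it is a strict local minimum of the ratio, a contradiction.

Thus $u$ is a multiple of an indicator vector, and its squared ratio is $\nu^{1-2/q}(K-\nu)/K$. ∎

### C. The Case $q<2$

#### C.1 Proof of Theorem 2(a)

We show that (2) minimizes a Lagrangian. The idea is to separate the classes by means of a centering vector $c$ that is adapted to the competitor.

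**Normalization.** Put

$$h^\circ=e_1-b\mathbf 1_{[K]},\qquad w^\circ=e_1-\tfrac1K\mathbf 1_{[K]},\qquad y_0=w^\circ\cdot h^\circ=1/\kappa,$$

$$\eta=\|h^\circ\|_q^q=(1-b)^{q-1},\qquad \lambda=y_0/\eta,\qquad c_0=\tfrac1K-b.$$

Since $q<2$, we have $b=o(1/K)$. Thus $0<c_0\le1/K$, $Kc_0\to1$, and $\lambda\to1$.

Rescale $W$ and $H$ so that the constraints become $\|W\|^2\le K-1$ and $\frac1n\sum\|h_{k,i}\|_q^q\le K\eta$. The logits are now $mWh_{k,i}$, where $m=\sqrt\kappa\,\eta^{-1/q}\beta\ge\beta$. The pair (2) has $t=t'=1$ and loss $\varphi(m)$. The hypothesis on $\beta$ gives

$$\pi(m)\le\pi_0:=\Big(1+e^\varepsilon\,\frac{1-r}r\Big)^{-1}<r.$$

For $a\in(0,1)$ and $M>0$, define $f_{a,M}(t)=\frac1{aM}\log(1-a+ae^{-Mt})$. Then

$$\frac{\varphi(m+\kappa mt)-\varphi(m)}{\kappa m\,\pi(m)}=f_{\pi(m),\kappa m}(t).$$

We have $f_{a,M}(0)=0$ and $f'_{a,M}(t)=-1/\big(1+(1-a)(e^{Mt}-1)\big)$. It follows that $f_{a,M}(t)$ is nondecreasing in $M$ and nonincreasing in $a$, for either sign of $t$.

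Fix $M$ with $(1-\pi_0)M\ge3$ and $f_{\pi_0,M}(-1)>1/r$. This is possible because $f_{\pi_0,M}(-1)\to1/\pi_0$ as $M\to\infty$. Write $f=f_{\pi_0,M}$. For large $K$ we have $\kappa m\ge M$, so

$$\frac{\varphi(m+\kappa mt)-\varphi(m)}{\kappa m\,\pi(m)}\ge f(t)\quad\text{for all }t.\tag{10}$$

The function $f$ depends only on $q$ and $\varepsilon$. It is decreasing and bounded below, with $f'(0)=-1$ and $f''(0)\ge3$.

**The Lagrangian.** For $\sum_kw_k=0$ and one feature per class, let

$$F=\sum_k\Big[\frac{\mathcal L_k(mWh_k)-\varphi(m)}{\kappa m\,\pi(m)}+\frac12\|w_k\|^2+\frac\lambda q\|h_k\|_q^q\Big],$$

and let $F^\circ$ be its value at (2). We claim that $F\ge F^\circ$, with equality only at signed permutations of (2).

The claim implies the theorem. At a minimizer of (1), Lemma 1 gives $\sum_kw_k=0$, and the average over $i$ of $F(W,h_{1,i},\dots,h_{K,i})$ is at most $F^\circ$. So each $i$ gives a signed permutation of (2). These all have the same $W$, which determines the features.

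To prove the claim, define for any vector $c$

$$G_c(w,h)=f(w\cdot h-y_0)+\tfrac12\|w+c\|^2+\tfrac\lambda q\|h\|_q^q,\qquad G^\circ=G_{c_0\mathbf 1_{[K]}}(w^\circ,h^\circ).$$

Since $\sum_kw_k=0$,

$$F=\sum_k\big[G_c(w_k,h_k)+V_k\big]-\frac K2\|c\|^2,\qquad F^\circ=KG^\circ-\frac{K^2c_0^2}2,\tag{11}$$

where, by (3) and (10),

$$V_k:=\frac{\mathcal L_k(mWh_k)-\varphi(m)}{\kappa m\,\pi(m)}-f(w_k\cdot h_k-y_0)\ge0.$$

Call $(w,h)$ *aligned with* $\sigma e_j$, where $\sigma=\pm1$, if both vectors are within distance $\rho$ of $\sigma e_j$. We first choose $\rho$ small and then $K$ large, in terms of $q$ and $\varepsilon$ only. Lemma 3 below then gives three facts.

* **(L1)** If $\|c\|\le K^{-1/2}$ and $(w,h)$ is not aligned, then $G_c(w,h)>G^\circ$.
* **(L2)** Suppose that $c$ has at most $K$ nonzero entries, each $\pm c_0$. If $(w,h)$ is aligned with $\sigma e_j$ and $c(j)=\sigma c_0$, then $G_c(w,h)\ge G^\circ$. When $c$ has exactly $K$ nonzero entries, equality forces $h=\sigma e_j-(b/c_0)c$ and $w=h-c$.
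* **(L3)** If two classes $k\ne l$ are aligned on the same coordinate, with any signs, then $V_k\ge0.75/K$.

For each aligned class $k$, write $\sigma_ke_{j(k)}$ for its direction. Let $\mathcal A$ be the set of aligned classes that share their coordinate with no other aligned class. Choose

$$c=c_0\sum_{k\in\mathcal A}\sigma_ke_{j(k)}.$$

By (L1) and (L2), $G_c(w_k,h_k)\ge G^\circ$ if $k$ is unaligned or belongs to $\mathcal A$. For any other $k$, apply (L2) to $c'=c+c_0\sigma_ke_{j(k)}$. This gives

$$G_c(w_k,h_k)=G_{c'}(w_k,h_k)-c_0\sigma_kw_k(j(k))-\frac{c_0^2}2\ge G^\circ-\frac{1.1}K.$$

By (L3), every $k\notin\mathcal A$ therefore has $G_c(w_k,h_k)+V_k\ge G^\circ-0.35/K$. Substituting in (11),

$$F-F^\circ\ge(K-|\mathcal A|)\Big(\frac{Kc_0^2}2-\frac{0.35}K\Big).$$

The last factor is positive for large $K$. Thus $F\ge F^\circ$, and equality requires $|\mathcal A|=K$. The equality case of (L2) completes the proof of the claim. ∎

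**Lemma 3.** *For sufficiently small $\rho$ and then sufficiently large $K$, statements (L1)–(L3) hold, uniformly in the dimension and in $m\ge\theta_K+\varepsilon$.*

**Proof of (L1).** We first show that $g(y)=f(y-1)+|y|^r/r$ has the unique minimum $g(1)=1/r$. For $y\le0$ we have $g(y)\ge f(-1)>1/r$. For $y>0$, the derivative $g'$ has the sign of

$$\pi_0+(1-\pi_0)e^{M(y-1)}-y^{1-r}.$$

This function is strictly convex, is positive at $0$, and vanishes at $1$ with positive slope. So $g$ first increases, then decreases until $y=1$, and then increases. This proves the assertion.

Suppose that (L1) fails for a fixed $\rho$ along a sequence with $K\to\infty$. Since $G^\circ\to1/r$ and $f$ is bounded below, $\|w\|$ and $\|h\|_q$ stay bounded. Pass to a subsequence on which $\|w\|\to\alpha$, $\|h\|_q\to\alpha'$, and $w\cdot h\to y$. Because $\|h\|\le\|h\|_q$, we have $|y|\le\alpha\alpha'$. The weighted AM–GM inequality gives

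$$\frac1r\ge f(y-1)+\frac{\alpha^2}2+\frac{\alpha'^q}q\ge f(y-1)+\frac{(\alpha\alpha')^r}r\ge g(y).$$

Hence $y=\alpha=\alpha'=1$. It follows that $\|h\|\to1$ and $\|w-h\|\to0$. Finally, $\|h\|^2\le\|h\|_\infty^{2-q}\|h\|_q^q$ forces $\|h\|_\infty\to1$. So $(w,h)$ is eventually aligned, a contradiction.

**Proof of (L2).** After a signed permutation, $j=1$, $\sigma=1$, and $c\ge0$. If $c$ has fewer than $K$ nonzero entries, append coordinates on which $(c,w,h)=(c_0,-c_0,0)$. This preserves $G_c$ and moves $w$ by at most $K^{-1/2}$. We may thus assume that $c=c_0\mathbf 1_{[K]}$.

Put $d=h-h^\circ$ and $\xi=w+c-h$. Both have norm $O(\rho)$. Since $w^\circ=h^\circ-c$,

$$t:=w\cdot h-y_0=(2h^\circ-c)\cdot d+\|d\|^2+\xi\cdot h=2d(1)+\xi(1)+O(\rho)\,(\|d\|+\|\xi\|).$$

For small $t$ we have $f(t)\ge-t+t^2$. Completing the square gives

$$G_c(w,h)-G^\circ\ge t^2+\tfrac12\|\xi\|^2+\sum_j\big[\psi_j(h(j))-\psi_j(h^\circ(j))\big],$$

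where $\psi_j(x)=\frac\lambda q|x|^q-\frac12x^2+c(j)x$. We bound the terms of the sum in three cases.

* Let $j=1$. Then $\psi_1'(h^\circ(1))=0$, and $\psi_1''(x)=\lambda(q-1)x^{q-2}-1\ge-2$ near $x=1$. The term is at least $-d(1)^2$.
* Let $j>1$ and $q>1$. The identity $\lambda b^{q-1}=1/K$ gives $\psi_j'(h^\circ(j))=0$ for $j\le K$, and this is immediate for $j>K$. The function $\psi_j$ is $C^1$, with $\psi_j''\ge2$ on $0<|x|\le\rho$. The term is at least $d(j)^2$.
* Let $j>1$ and $q\le1$. Then $h^\circ(j)=0$, and $\psi_j(x)\ge(\lambda/q-c_0)|x|-x^2/2\ge x^2$ for $|x|\le\rho$. The term is again at least $d(j)^2$.

Consequently,

$$G_c(w,h)-G^\circ\ge(2d(1)+\xi(1))^2+\tfrac12\|\xi\|^2-d(1)^2+\sum_{j>1}d(j)^2-O(\rho)\,(\|d\|^2+\|\xi\|^2).$$

The part involving $d(1)$ and $\xi(1)$ is $3d(1)^2+4d(1)\xi(1)+\frac32\xi(1)^2$, which is positive definite. For small $\rho$, the right side is therefore positive unless $d=\xi=0$.

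**Proof of (L3).** Put $t=w_k\cdot h_k-y_0=O(\rho)$. The numbers $x_{l'}=(w_k-w_{l'})\cdot h_k$, for $l'\ne k$, have mean $1+\kappa t$. The particular value $x_l$ is within $O(\rho)$ of $0$ or $2$. Their range $\Delta$ is therefore at least $0.9$.

In the sum $\sum_{l'\ne k}e^{-mx_{l'}}$, delete the smallest term and split the largest into two halves. The AM–GM inequality for the resulting $K-1$ terms gives

$$\mathcal L_k(mWh_k)\ge\varphi\Big(m+\kappa m\Big(t-\frac{\Delta-(2\log2)/m}K\Big)\Big).$$

For large $K$, we have $\Delta-(2\log2)/m\ge0.85$. By (10), $V_k\ge f(t-0.85/K)-f(t)$. Since $f'(0)=-1$, this is at least $0.75/K$ for small $\rho$ and large $K$. ∎

#### C.2 Proof of Theorem 2(b)

We return to the original scaling. For a feasible collapsed pair, $C\le E_W^{1/2}$. The condition $W\bar h=0$ gives $C'\le\|h_k\|\le\|h_k\|_q$ for every $k$, so $C'\le E_H^{1/q}$. Its loss is therefore $\varphi(\kappa CC')\ge\log K-\Gamma(\kappa\beta)$.

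Let $K'=K-\lceil\sqrt K\rceil$ and $R=K/K'$. For $k\le K'$, take $w_k=(RE_W)^{1/2}e_k$ and $h_{k,i}=(RE_H)^{1/q}e_k$. Set the other classifiers and features to zero. This feasible pair has loss $\log K-\Gamma(\beta R^{1/r})/R$.

For large $K$, we have $\kappa\beta\le\beta R^{1/r}\le\theta_K-\varepsilon/2$. On $(0,\theta_K-\varepsilon/2]$, we have $\pi(x)\ge\pi_1$ for a constant $\pi_1(q,\varepsilon)>r$. Since $\Gamma'=\pi$ and $\Gamma(x)\le x$, it follows that $x\Gamma'(x)/\Gamma(x)\ge\pi_1$ there. Integrating,

$$\frac{\Gamma(\beta R^{1/r})}{\Gamma(\kappa\beta)}\ge\Big(\frac{R^{1/r}}\kappa\Big)^{\pi_1}>R,$$

because $\log\kappa=o(\log R)$. Our pair thus has smaller loss than every collapsed pair. ∎

#### C.3 Proof of Theorem 3

**Reduction to a scalar problem.** First let $n=1$, and let $(W,H)$ be feasible with $W=PW$. Put $x_k=\max(\kappa\,w_k\cdot h_k,0)$ and $t_k=\|h_k\|$.

If $x_k>0$, set $a_k=x_k/t_k$ and let column $k$ of a matrix $B$ be $a_kh_k/t_k$. Otherwise, set $a_k$ and that column to zero. The columns are nonnegative, so

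$$\|BP\|^2=\|B\|^2-\tfrac1K\|B\mathbf 1\|^2\le\|B\|^2/\kappa,$$

with equality exactly when they are orthogonal. Also

$$\|B\|^2=\sum_ka_k^2=\kappa\operatorname{tr}(WBP)\le\kappa\|W\|\|BP\|.$$

Hence $\sum_ka_k^2\le\kappa KE_W$. Hölder's inequality and $t_k\le\|h_k\|_q$ now give

$$\sum_kx_k^r\le\Big(\sum_ka_k^2\Big)^{r/2}\Big(\sum_kt_k^q\Big)^{r/q}\le K(\sqrt\kappa\,\beta)^r=:Z.\tag{12}$$

By (3), the loss is at least $\log K-\frac1K\sum_k\Gamma(x_k)$.

Conversely, every $x\ge0$ with $\sum_kx_k^r=Z$ is realized with exactly this loss. Take $h_k=t_ke_k$ and $W=[P\operatorname{diag}(a),0]$, where $t_k^q=KE_Hx_k^r/Z$ and $a_k^2=\kappa KE_Wx_k^r/Z$.

Since $\Gamma$ is strictly increasing, a minimizer makes all the inequalities above tight, and $z_k=x_k^r$ solves

$$\max\ \sum_k\Lambda(z_k)\quad\text{s.t.}\quad z\ge0,\ \ \sum_kz_k=Z,\qquad\text{where }\Lambda(z)=\Gamma(z^{1/r}).\tag{13}$$

Tightness gives $t_k^q\propto a_k^2\propto z_k$. It also shows that the nonzero features are one-sparse and mutually orthogonal, and that $W$ is a positive multiple of $(BP)^\top$. In particular, all classes with $z_k=0$ have the same classifier. If all $z_k$ are equal, the pair is collapsed.

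For general $n$, convexity shows that the class means of a minimizer solve the problem with $n=1$. By nonnegativity, each feature is supported where its class mean is. The loss is strictly convex along that axis, so every feature equals its class mean.

**Solution of the scalar problem.** Problem (13) is an allocation problem with an S-shaped return, a type studied in [21]. We include the argument.

With $x=z^{1/r}$, we have $\Lambda'(z)=x^{1-r}\pi(x)/r$. Its logarithmic derivative in $x$ is $(1-r)/x-1+\pi(x)$, which decreases strictly from $+\infty$ to $-1$. So $\Lambda$ is strictly convex and then strictly concave. It is also bounded, with $\Lambda(0)=0$.

Hence $\Lambda(z)/z$ increases strictly up to a point $z_*=x_*^r$ and decreases strictly afterwards. The concave envelope of $\Lambda$ is linear on $[0,z_*]$ and equals $\Lambda$ beyond $z_*$. Note that $Z=K_*z_*$.

Suppose that a maximizer has $J$ positive coordinates. If $J\le K_*$, Jensen's inequality for the envelope bounds the objective by $J\Lambda(Z/J)$, with equality only when these coordinates are equal. This bound is strictly increasing in $J\le K_*$. That proves (a), and shows that $J\ge\lfloor K_*\rfloor$ in (b).

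Now suppose that $J-1\ge K_*$. The positive coordinates share one value of $\Lambda'$, so they take at most two values. If they take two, the smaller lies in the strictly convex region and can occur only once. Thus at least $J-1$ coordinates equal the largest value, and all are below $Z/(J-1)\le z_*$. Since $\Lambda(z)/z$ increases on this range, $J-1$ equal coordinates would do strictly better. This contradiction gives $J\le\lceil K_*\rceil$. ∎

#### C.4 Proof of Proposition 1

At a strictly collapsed minimizer, the gradient of the loss in $h_{k,i}$ is a fixed negative multiple of $h_k$. The feature constraint is smooth on the support of $H$. Lagrange's condition there forces all nonzero entries to have the same absolute value $t$.

Each $h_k$ therefore has the same number $d$ of nonzero entries. The inner product $h_k\cdot h_l=-dt^2/(K-1)$ is a nonzero integer multiple of $t^2$, so $d\ge K-1$. Hence $\|h_k\|_q^q\ge(K-1)^{1-q/2}\|h_k\|^q$.

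Rotate the features and classifiers together so that they lie in the first $K-1$ coordinates, with $h_1$ on an axis. The loss is unchanged. Every feature now satisfies $\|h_k\|_q^q\le(K-1)^{1-q/2}\|h_k\|^q$, and the inequality is strict for $k=1$ because $K\ge3$. We have found a minimizer with a slack feature constraint, contrary to Lemma 1. ∎
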